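# How Many Moments Do LoRA Rank Bounds Need? Rank–Error Bounds for Attention with Heavy-Tailed Keys and Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal E_r$ be the least expected attention KL error of a rank-$r$ query LoRA update. The known two-sided spectral bound on $\mathcal E_r$ assumes a fourth-moment bound on the queries and an almost-sure bound on the keys. We remove both assumptions and keep the others. For all integrable keys and queries, an explicit reweighted spectral tail $\Theta_r$ satisfies
$$\tfrac a3\,\Theta_r\le \mathcal E_r\le 3\sqrt d\,\Theta_r^{3/4}+3d\,\Theta_r,$$
where $a$ is the target probability floor and $d$ is the rank of the target update. No weighted truncated SVD can improve the exponent $3/4$. Unless P = NP, no polynomial-time estimate reaches the exponent $0.95$. The power loss disappears when either the keys or the queries have comparable first and second moments, whereas moments of order $p<2$ on both sides do not suffice. Under the original assumptions we also obtain a strictly stronger lower bound.

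## 1 Introduction

LoRA (Hu et al., 2022) fine-tunes a Transformer through updates of limited rank. Conangla Planes (2026) measured what this limit costs in a single attention head. The main theorem of that paper (its Theorem 4.1) states that
$$\frac{a\,\min\{T_r,\sqrt{T_r}\}}{2e^2(1+\Lambda\sqrt{\kappa_h})}\le\mathcal E_r\le\min\{T_r/4,\sqrt{2T_r}\}.\tag{1}$$
Here $T_r$ is the spectral tail of the target update, weighted by the second moments of independent keys and queries. The constant $\kappa_h$ bounds the kurtosis of the queries in every direction, and $\Lambda$ bounds each key Gram matrix against the average one.

These two conditions are demanding. One rare, large input can make either constant enormous, and language models do produce very large activations on a few tokens (Sun et al., 2024). The conditions also cannot simply be deleted, since the rare-context example in the same paper has $T_r\to1$ and $\mathcal E_r\to0$. We therefore ask whether a different spectral tail controls $\mathcal E_r$ without them, and how accurately.

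**Results and contributions.**

1. Theorem 4.1 bounds $\mathcal E_r$ from both sides with neither condition. Its lower constant is $a/3$, and its upper bound comes from an explicit update.
2. Theorem 5.1 shows that either condition alone gives bounds of the same order. When both hold, it raises the lower bound in (1) by a factor of at least $4\sqrt\Lambda$.
3. Proposition 6.1 shows that the exponent $3/4$ in Theorem 4.1 is optimal for weighted SVDs. Theorem 6.2 shows that avoiding a power loss is NP-hard, even with moments of any order below two.
4. Corollary 7.1 gives fused multi-head bounds whose ratio depends on neither the key distribution nor the number of heads.

**Positioning relative to prior work.** We use the model of Conangla Planes (2026). Our weights are M-estimators of scatter (Maronna, 1976) and are closely related to Lewis weights (Lewis, 1978; Cohen & Peng, 2015). The new steps are to calibrate these weights on both sides against the spectral tail they produce, and to determine the resulting exponent. Section 8 gives further comparisons.

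## 2 Problem Formulation

An attention row $u\sim\mathcal D$ supplies a hidden state $h=h(u)\in\mathbb R^{d_h}$, keys $K(u)\in\mathbb R^{n(u)\times d_k}$, and pretrained scores $z_0(u)$. A query update $M\in\mathbb R^{d_k\times d_h}$ produces
$$p_M(u)=\operatorname{softmax}\big(z_0(u)+\beta K(u)Mh\big).$$
The target is $p_*=p_\Delta$ for a fixed update $\Delta$ of rank $d\le d_k$. Define
$$\mathcal K(M)=\mathbb E\,\mathrm{KL}(p_*\|p_M),\qquad\boxed{\mathcal E_r=\inf_{\operatorname{rank}M\le r}\mathcal K(M).}$$
Let $\Pi$ subtract the mean of a score vector, and put $G(u)=\beta^2K(u)^\top\Pi K(u)$. The squared centered score error of $M$ is
$$X_M=\|G(u)^{1/2}(\Delta-M)h\|^2.$$

We assume the following throughout.

* $G(u)$ and $h$ are independent.
* $\min_ip_{*,i}(u)\ge a>0$ almost surely. Only the lower bounds use this.
* $\mathbb E\|h\|$ and $\mathbb E\sqrt{\operatorname{tr}G(u)}$ are finite. This makes $\mathcal K$ finite and enters no constant.

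Bound (1) further requires that $G=\mathbb EG(u)$ and $\Sigma=\mathbb Ehh^\top$ exist, and that
$$\mathbb E\|Ch\|^4\le\kappa_h(\mathbb E\|Ch\|^2)^2\ \text{ for all }C\in\mathbb R^{d_k\times d_h},\qquad G(u)\preceq\Lambda G\ \text{ a.s.}\tag{2}$$
Its tail is $T_r=\sum_{i>r}\sigma_i(G^{1/2}\Delta\Sigma^{1/2})^2$. Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are listed in decreasing order. We write $[D]_r$ for a rank-$r$ truncated SVD and $\dagger$ for the pseudoinverse.

## 3 Smooth Bounds for Softmax KL

We work with the increasing concave function $\phi(x)=\sqrt{1+x}-1$. It satisfies
$$(\sqrt2-1)\min\{x,\sqrt x\}\le\phi(x)\le\min\{x/2,\sqrt x\}.\tag{3}$$

**Lemma 3.1 (Softmax comparison).** *Let $p=\operatorname{softmax}(z)$ have all entries at least $a$, and let $\mathbf 1^\top v=0$. Then*
$$\tfrac{2a}3\,\phi(\|v\|^2)\le\mathrm{KL}(p\|\operatorname{softmax}(z+v))\le2\phi(\|v\|^2).$$

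The lemma repackages the global and target-Fisher inequalities of Conangla Planes (2026). Appendix A includes a proof. With $\mathcal L(M)=\mathbb E\phi(X_M)$, it gives
$$\tfrac{2a}3\,\mathcal L(M)\le\mathcal K(M)\le2\mathcal L(M).\tag{4}$$

## 4 Spectral Rank–KL Bounds Without Moment Conditions

Second moments charge a large input quadratically, while KL charges it only linearly. We compensate by discounting each key matrix and each query according to its leverage.

Write $\Delta=UV^\top$, where $U$ and $V$ have $d$ columns, and set
$$S_1=U^\top G(u)U,\qquad S_2=V^\top hh^\top V.$$
For $\theta>0$, define deterministic matrices $A_i\succeq0$ and random weights $w_i\ge1$ by
$$A_i=\mathbb E[S_i/w_i],\qquad w_i=\sqrt{1+\theta\operatorname{tr}(S_iA_i^\dagger)},\qquad i=1,2.\tag{5}$$
Lemma B.3 shows that (5) has a unique solution and that iterating it converges geometrically. Put
$$D=A_1^{1/2}A_2^{1/2},\qquad t_r(\theta)=\sum_{i>r}\sigma_i(D)^2.$$

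The function $t_r$ is continuous and nonincreasing, and it is either identically zero or everywhere positive (Appendix C). In the first case set $\Theta_r=0$ and $\theta=1$. In the second, take the unique $\theta$ with
$$t_r(\theta)=\theta^2,\qquad\text{and set }\Theta_r=\theta^2.\tag{6}$$
When $G$ and $\Sigma$ exist, $\Theta_r$ is the tail $T_r$ recomputed with $\mathbb E[G(u)/w_1]$ and $\mathbb E[hh^\top/w_2]$ in their place. The associated update, of rank at most $r$, is
$$\widehat M_r=UA_1^{\dagger/2}[D]_rA_2^{\dagger/2}V^\top.$$

**Theorem 4.1 (Three-quarters law).** *Without either condition in (2), for every $r\ge0$,*
$$\boxed{\frac a3\,\Theta_r\le\mathcal E_r\le\mathcal K(\widehat M_r)\le3\sqrt d\,\Theta_r^{3/4}+3d\,\Theta_r.}\tag{7}$$

In particular,
$$\mathcal K(\widehat M_r)\le7\sqrt d\,(\mathcal E_r/a)^{3/4}+9d\,\mathcal E_r/a.$$
For fixed $a$ and $d$, the tail $\Theta_r$ tends to zero exactly when $\mathcal E_r$ does, uniformly over the input distributions. This is the property that $T_r$ lacks. The proof is in Appendix C.

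## 5 When Can the Power Loss Be Avoided?

It is enough to control one side. Let $\gamma_Q$ and $\gamma_K$ be the least constants in $[1,\infty]$ such that, for all matrices $C\in\mathbb R^{d_k\times d_h}$ and all vectors $v$,
$$\mathbb E\phi(\|Ch\|^2)\ge\frac{\phi(\|C\Sigma^{1/2}\|_F^2)}{\gamma_Q},\qquad\mathbb E\phi(v^\top G(u)v)\ge\frac{\phi(v^\top Gv)}{\gamma_K}.\tag{8}$$
A constant is infinite if the corresponding second moment does not exist.

By Lemma B.2, the two conditions in (2) imply $\gamma_Q\le\sqrt{\kappa_h}$ and $\gamma_K\le\sqrt\Lambda$, respectively. Fourth moments are not needed. If $(\mathbb E\|Ch\|^2)^{1/2}\le\eta\,\mathbb E\|Ch\|$ for all $C$, then $\gamma_Q\le\eta^2$, and likewise for keys.

Put $\gamma=\min\{\gamma_Q,\gamma_K\}$ and $\gamma'=\max\{\gamma_Q,\gamma_K\}$, and suppose $\gamma<\infty$. Define
$$S=\Sigma^{1/2}\Delta^\top G(u)\Delta\Sigma^{1/2}\ \text{ if }\gamma=\gamma_Q,\qquad S=G^{1/2}\Delta hh^\top\Delta^\top G^{1/2}\ \text{ otherwise}.$$
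If the range of $S$ lies almost surely in a fixed subspace of dimension at most $r$, set $\tau_r=0$. Otherwise let $\tau_r$ be the unique $\tau>0$ for which
$$A=\mathbb E[S/w],\qquad w=\sqrt{1+\frac{\operatorname{tr}[S(I+rA/\tau)^{-1}]}{1+\tau}},\qquad\sum_{i>r}\lambda_i(A)=\tau.\tag{9}$$

**Theorem 5.1 (One condition suffices).** *If $\gamma<\infty$, then*
$$\frac{2a\,\phi(\tau_r)}{3\gamma\min\{\gamma',\sqrt{r+1}\}}\le\mathcal E_r\le6\phi(\tau_r),\qquad\frac{2a\,\phi(\tau_r)}{3\sqrt3\,\gamma}\le\mathcal E_{\lceil r/2\rceil}.\tag{10}$$
*If $\gamma'<\infty$ as well, then $\tau_r\le T_r$ and*
$$\mathcal E_r\ge\frac{2a}{3\gamma_Q\gamma_K}\,\phi(T_r).\tag{11}$$

The proof, including the update that achieves the upper bound, is in Appendix D. Under (2), inequality (3) shows that (11) is at least $4\sqrt\Lambda$ times the lower bound in (1). The rare-context example has fixed keys, so $\gamma=1$, and (10) determines its error up to an absolute constant.

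The table summarizes the bounds, omitting absolute constants.

| Conditions of (2) used | Lower bound | Upper bound |
|---|---|---|
| Both, earlier bound (1) | $a\phi(T_r)/(\Lambda\sqrt{\kappa_h})$ | $\phi(T_r)$ |
| Both | $a\phi(T_r)/\sqrt{\Lambda\kappa_h}$ | $\phi(\tau_r)\le\phi(T_r)$ |
| Queries only | $a\phi(\tau_r)/\sqrt{\kappa_h(r+1)}$ | $\phi(\tau_r)$ |
| Keys only | $a\phi(\tau_r)/\sqrt{\Lambda(r+1)}$ | $\phi(\tau_r)$ |
| Neither | $a\Theta_r$ | $\sqrt d\,\Theta_r^{3/4}+d\,\Theta_r$ |

## 6 Limits Imposed by Heavy Tails

Both obstructions occur with two tokens. A *two-token instance* consists of a matrix $\Delta$ and independent random vectors $k$ and $h$. Its keys are $\pm k$, its scale is $\beta=1/\sqrt2$, and its pretrained scores are $z_0=-\beta K\Delta h$. The target attention is then uniform, so $a=1/2$, and $G(u)=kk^\top$.

A *weighted truncated SVD* is any matrix $L^{-1}[L\Delta R]_rR^{-1}$ with $L$ and $R$ invertible. The weights may depend on the instance in any way.

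**Proposition 6.1 (The exponent 3/4 is optimal).** *For every $\epsilon\in(0,1/2]$ there is a two-token instance with $d_k=d_h=2$ in which $\mathcal E_1\le3\epsilon^{4/3}$, while every rank-one weighted truncated SVD has $\mathcal K(M)\ge\epsilon/60$. In this family, $\mathcal E_1\asymp\Theta_1$ and $\mathcal E_0\asymp\Theta_0^{3/4}$ as $\epsilon\to0$.*

Thus both ends of (7) are attained up to constants. Some power loss remains for all efficient methods.

**Theorem 6.2 (Hardness below two moments).** *Fix a rational $p\in(1,2)$, put $\mu=\min\{2/p-1,\,1-1/p\}$, and fix $\vartheta\in(6/(6+\mu),1)$. Consider two-token instances with $d_k=d_h=d$ and finitely supported rational data, given together with a rank $r$ and a number $0<\nu\le2^{-d}$. It is NP-hard to distinguish*
$$\mathcal E_r\le\nu\qquad\text{from}\qquad\mathcal E_r\ge\nu^{\vartheta}.$$
*This holds even if $(\mathbb E\|Cx\|^p)^{1/p}\le21\,\mathbb E\|Cx\|$ for all matrices $C$ and for both $x=k$ and $x=h$.*

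For $p=3/2$ the threshold is $18/19<0.95$. Hence, unless P = NP, no polynomial-time computable $F$ satisfies $F\le\mathcal E_r\le\operatorname{poly}(d)(F^{0.95}+F)$ on all two-token instances. At $p=2$, the same moment inequality on just one side gives bounds within a factor $O(\sqrt{r+1})$ by Theorem 5.1. The critical moment is therefore exactly two.

The construction uses keys and queries of several magnitudes. Because KL is quadratic for small errors and linear for large ones, only pairs of matching magnitudes contribute appreciably. Independent inputs then behave as though they were coupled. Both proofs are in Appendix E.

## 7 Fused Multi-Head LoRA

Suppose $H$ heads share $h$ and the rank constraint applies to their stacked updates. Let $\mathcal E_r^{\rm MH}$ be the least expected sum of their KL errors. Assume the conditions of Section 2 for every head.

Draw a head $j$ uniformly, independently of $u$, and regard $(u,j)$ as a single row whose scaled key matrix is padded with zeros outside block $j$. This gives a single-head problem with $\mathcal E_r^{\rm MH}=H\mathcal E_r$ and the same $\gamma_Q$. Theorem 5.1 applied to it yields the following.

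**Corollary 7.1 (Fused bounds).** *If the first condition in (2) holds, then the tail $\tau_r$ of this single-head problem satisfies*
$$\frac{2a\,H\phi(\tau_r)}{3\sqrt{\kappa_h(r+1)}}\le\mathcal E_r^{\rm MH}\le6H\phi(\tau_r).$$

The ratio of the two sides is $9\sqrt{\kappa_h(r+1)}/a$. In Theorem 7.1 of Conangla Planes (2026), the ratio for large errors is of order $\Lambda_{\rm MH}\sqrt{H\kappa_h}/a$, where $\Lambda_{\rm MH}$ is the multi-head key constant.

## 8 Related Work

**LoRA rank.** Zeng & Lee (2024) study which functions LoRA can express. The objective $\mathcal E_r$, bound (1), and the observation that rare contexts defeat $T_r$ are due to Conangla Planes (2026).

**Robust weights.** Equation (5) defines an M-functional of scatter for matrix-valued data (Maronna, 1976; Dümbgen et al., 2015). Our contraction argument adapts the one Cohen & Peng (2015) give for Lewis weights. Setting a ridge equal to the tail divided by the rank, as in (9), follows Cohen et al. (2017). Woodruff & Yasuda (2024) use such ridge scores for $\ell_p$ subspace coresets.

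**Robust low-rank approximation.** With one regular side, our problem reduces to robust subspace approximation (Clarkson & Woodruff, 2015; Lerman et al., 2015; Greenhut & Feldman, 2025). Theorem 5.1 supplies a spectral formula for its value. With two irregular sides, the closest problems are entrywise $\ell_1$ and Huber approximation (Song et al., 2017; Woodruff & Yasuda, 2023). Those problems allow any low-rank approximant, whereas our scores must be bilinear in the given keys and queries. Theorem 6.2 exploits this constraint. It starts from the standard encoding of Boolean equations as rank minimization (see Vandenberghe & Boyd, 1996).

## 9 Limitations

We retain independence, the probability floor, and a target generated by a query update. Because of the floor, the lower bounds remain weak for sharply peaked attention. We do not claim that the factors involving $d$ and $r$ are optimal. The exponent $3/4$ is proved optimal for weighted SVDs, but for general efficient methods the range between $3/4$ and $18/19$ is open. All results concern population attention KL.

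## 10 Conclusion

A suitably reweighted spectral tail controls the attention error of LoRA for all integrable, independent keys and queries. Comparable first and second moments on one side give upper and lower bounds of the same order. Without them, the best exponent a weighted SVD can guarantee is $3/4$.

## Guide to the Appendix

Appendices A and B collect the tools. Appendices C and D prove the two spectral theorems. Appendix E proves the results of Section 6.

## A Proof of the Softmax Comparison

*Proof of Lemma 3.1.* Put $s=\|v\|$, $R=\max_iv_i-\min_iv_i\le\sqrt2s$, and $q_t=\operatorname{softmax}(z+tv)$. We may assume $s>0$. By Taylor's formula,
$$\mathrm{KL}=\log\sum_ip_ie^{v_i}-\sum_ip_iv_i=\int_0^1(1-t)\operatorname{Var}_{q_t}(v)\,dt.$$

The middle expression is at most $R$, and $\operatorname{Var}_{q_t}(v)\le R^2/4$. Hence $\mathrm{KL}\le\min\{s^2/4,\sqrt2s\}$. If $s^2\le48$, then $2\phi(s^2)=2s^2/(1+\sqrt{1+s^2})\ge s^2/4$. Otherwise $2\phi(s^2)\ge2(s-1)\ge\sqrt2s$. This proves the upper bound.

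Since $q_{t,i}\ge ae^{-tR}$ and $v$ is centered, $\operatorname{Var}_{q_t}(v)\ge ae^{-tR}s^2$. Therefore
$$\mathrm{KL}\ge as^2\,\frac{R-1+e^{-R}}{R^2}\ge\frac{as^2}{2+R}\ge\frac{as^2}{2+\sqrt2s}.$$
The second inequality is equivalent to $R-2+(2+R)e^{-R}\ge0$, and this function vanishes at zero and has nonnegative derivative. Finally, Cauchy–Schwarz gives $1+2\sqrt2s\le3\sqrt{1+s^2}$, so $2+\sqrt2s\le\frac32(1+\sqrt{1+s^2})$. □

## B Moment and Reweighting Lemmas

**Lemma B.1 (Test-vector inequality).** *Let $x,y$ lie in a Euclidean space, and let $w\ge\sqrt{1+\|y\|^2}$. Then*
$$\phi(\|x\|^2)\ge\frac{\langle x,y\rangle-\|y\|^2/2}{w}.$$

*Proof.* Put $w_0=\sqrt{1+\|y\|^2}$. Cauchy–Schwarz gives $w_0\sqrt{1+\|x\|^2}\ge1+\langle x,y\rangle$. Subtract $w_0\le1+\|y\|^2/2$, and use $w\ge w_0$ and $\phi\ge0$. □

**Lemma B.2 (Moment comparison).** *Let $Y\ge0$ have finite mean $m$. If $\mathbb EY^2\le\kappa m^2$, then $\mathbb E\phi(Y)\ge\phi(m)/\sqrt\kappa$. If $\sqrt m\le\eta\,\mathbb E\sqrt Y$, then $\mathbb E\phi(Y)\ge\phi(m)/\eta^2$.*

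*Proof.* We may assume $m>0$, so that $\kappa,\eta\ge1$. Write $\phi(y)=y\,q(y)$, where $q(y)=1/(1+\sqrt{1+y})$ is convex and decreasing. Jensen's inequality under the law with density $Y/m$ gives
$$\mathbb E\phi(Y)\ge m\,q(\kappa m)\ge m\,q(m)/\sqrt\kappa.$$
For the second claim, $s\mapsto\phi(s^2)$ is convex and increasing on $[0,\infty)$. Thus $\mathbb E\phi(Y)\ge\phi(m/\eta^2)$, which is at least $\phi(m)/\eta^2$ by concavity. □

For $Y=v^\top G(u)v$, the condition $G(u)\preceq\Lambda G$ gives $\mathbb EY^2\le\Lambda m^2$. This justifies the bounds on $\gamma_Q$ and $\gamma_K$ in Section 5.

**Lemma B.3 (Self-consistent weights).** *Let $S\succeq0$ be random with $\mathbb E\sqrt{\operatorname{tr}S}<\infty$, and let $\mathcal V$ be the smallest subspace that contains its range almost surely. Let $b,c\ge0$, not both zero. For $A$ positive definite on $\mathcal V$, put*
$$w_A=\sqrt{1+\operatorname{tr}[S(bI+cA)^{-1}]},\qquad F(A)=\mathbb E[S/w_A],$$
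*with the inverse taken on $\mathcal V$. Then $F$ preserves the Loewner order and has a unique fixed point $A$, to which its iterates converge geometrically. The fixed point is nondecreasing in $(b,c)$ and varies continuously when $b$ and $c$ are multiplied by positive factors. It satisfies*
$$\mathbb Ew_A\le1+\operatorname{tr}[A(bI+cA)^{-1}].\tag{12}$$

*Proof.* The matrix $F(A)$ is finite because $w_A^2\ge\operatorname{tr}S/(b+c\|A\|)$. It is positive definite on $\mathcal V$ by minimality of $\mathcal V$.

If $A\preceq\lambda A'$ with $\lambda\ge1$, then $w_A^2\ge w_{A'}^2/\lambda$, and so $F(A)\preceq\sqrt\lambda F(A')$. Thus $F$ preserves order and is a $\frac12$-contraction in the complete metric of Thompson (1963),
$$\operatorname{dist}(A,A')=\min\{\log\lambda:\ A/\lambda\preceq A'\preceq\lambda A\}.$$
Banach's theorem gives the fixed point and the convergence.

Multiplying $b$ and $c$ by factors in $[1/\lambda,\lambda]$ moves each value of $F$ by at most $\frac12\log\lambda$. It therefore moves the fixed point by at most $\log\lambda$. Increasing $b$ or $c$ increases $F$, so iterating the new map from the old fixed point gives a nondecreasing sequence. This proves monotonicity.

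Finally, at the fixed point,
$$\mathbb Ew_A-\mathbb E[1/w_A]=\mathbb E[(w_A^2-1)/w_A]=\operatorname{tr}[A(bI+cA)^{-1}],$$
and $\mathbb E[1/w_A]\le1$. □

We extend $A$ by zero on $\mathcal V^\perp$. Any solution of (5) or (9) has range $\mathcal V$, so this loses no solutions.

## C Proof of the Three-Quarters Law

*Proof of Theorem 4.1.* **The definition.** Apply Lemma B.3 to $S_1$ and $S_2$ with $(b,c)=(0,1/\theta)$. The matrices $A_i$ are continuous and nonincreasing in $\theta$. The numbers $\sigma_i(D)^2$ are the eigenvalues of both $A_2^{1/2}A_1A_2^{1/2}$ and $A_1^{1/2}A_2A_1^{1/2}$, so $t_r$ is continuous and nonincreasing too. The ranges of $A_1$ and $A_2$ do not depend on $\theta$, and hence neither does the rank of $D$. This justifies (6).

Put $W=w_1w_2$. The pairs $(S_1,w_1)$ and $(S_2,w_2)$ are independent, so (12) gives
$$\mathbb EW\le(1+d\theta)^2.\tag{13}$$

**Upper bound.** Write $X=X_{\widehat M_r}$ and $C=I-A_1^{\dagger/2}[D]_rA_2^{\dagger/2}$. Then $X=\operatorname{tr}(C^\top S_1CS_2)$. The column and row spaces of $[D]_r$ lie in the ranges of $A_1$ and $A_2$, respectively. By independence,
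$$\mathbb E[X/W]=\|A_1^{1/2}CA_2^{1/2}\|_F^2=\|D-[D]_r\|_F^2=\Theta_r.$$
If $\Theta_r=0$, then $X=0$ almost surely and the theorem holds. Assume from now on that $\Theta_r=\theta^2>0$. By (3),
$$\phi(X)=\frac{\phi(X)}W+\phi(X)\,\frac{W-1}W\le\frac X{2W}+\sqrt{\frac XW}\,\sqrt{W-1}.$$
Cauchy–Schwarz and (13) yield
$$\mathcal L(\widehat M_r)\le\frac{\theta^2}2+\theta\sqrt{2d\theta+d^2\theta^2}\le\sqrt{2d}\,\theta^{3/2}+\Big(d+\frac12\Big)\theta^2.$$
Together with (4), this proves the upper bound.

**Lower bound.** Define the random matrix $f=G(u)^{1/2}UA_1^{\dagger/2}$ and the random vector $g=A_2^{\dagger/2}V^\top h$. By (5),
$$w_1^2=1+\theta\|f\|_F^2,\quad w_2^2=1+\theta\|g\|^2,\quad\mathbb E\frac{f^\top f}{w_1}\preceq I,\quad\mathbb E\frac{gg^\top}{w_2}\preceq I.\tag{14}$$
Take any $M$ of rank at most $r$, and put $x=G(u)^{1/2}(\Delta-M)h$. Independence gives
$$N:=\mathbb E\frac{f^\top xg^\top}W=\mathbb E\Big[\frac{f^\top G(u)^{1/2}}{w_1}\Big]\,(\Delta-M)\,\mathbb E\Big[\frac{hg^\top}{w_2}\Big].$$
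These expectations exist because $f/w_1$ and $g/w_2$ are bounded. The term containing $\Delta=UV^\top$ equals $A_1^{\dagger/2}A_1A_2A_2^{\dagger/2}=D$. The term containing $M$ has rank at most $r$. By the Eckart–Young theorem, $\|N\|_F\ge\sqrt{t_r(\theta)}=\theta$.

Set $Z=N/\|N\|_F$ and $y=\theta fZg$. By (14),
$$\|y\|^2\le(w_1^2-1)(w_2^2-1)\le W^2-1,$$
so Lemma B.1 applies with weight $W$. Moreover,
$$\mathbb E\frac{\langle x,y\rangle}W=\theta\|N\|_F\ge\theta^2,\qquad\mathbb E\frac{\|y\|^2}W=\theta^2\operatorname{tr}\Big(Z^\top\,\mathbb E\frac{f^\top f}{w_1}\,Z\,\mathbb E\frac{gg^\top}{w_2}\Big)\le\theta^2.$$
Hence $\mathcal L(M)\ge\theta^2/2$, and (4) gives $\mathcal K(M)\ge a\Theta_r/3$. □

## D Proof of the One-Sided Bounds

*Proof of Theorem 5.1.* **Reduction to projections.** Let $\mathcal V$ be the subspace associated with $S$ in Lemma B.3. For an orthogonal projection $Q$, put $\Omega(Q)=\mathbb E\phi(\operatorname{tr}SQ)$. We claim:

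* (i) Every $M$ of rank at most $s$ satisfies $\mathcal L(M)\ge\Omega(Q)/\gamma$ for some $Q$ of corank at most $s$.
* (ii) For every orthogonal projection $P$ with range in $\mathcal V$, some $M$ of rank at most $\operatorname{rank}P$ satisfies $\mathcal L(M)\le\Omega(I-P)$.

Suppose $\gamma=\gamma_Q$, and condition on $G(u)$. By (8) and Jensen's inequality, $\mathcal L(M)$ lies between $1/\gamma$ and $1$ times
$$\mathbb E\phi\big(\|G(u)^{1/2}(\Delta-M)\Sigma^{1/2}\|_F^2\big).$$
For (i), multiply inside the norm on the right by the projection $Q$ onto $\ker(M\Sigma^{1/2})$. For (ii), take $M=\Delta\Sigma^{1/2}P\Sigma^{\dagger/2}$.

In the other case, condition on $h$. The comparison is then with $\mathbb E\phi(\|G^{1/2}(\Delta-M)h\|^2)$. For (i), multiply on the left by the projection $Q$ onto $\operatorname{range}(G^{1/2}M)^\perp$. For (ii), take $M=G^{\dagger/2}PG^{1/2}\Delta$.

If $\dim\mathcal V\le r$, then (ii) gives $\mathcal E_r=0=\tau_r$ and (10) holds. In the next three steps, assume $\dim\mathcal V>r$.

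**Existence of $\tau_r$.** Apply Lemma B.3 with $b=1+\tau$ and $c=r(1+\tau)/\tau$, obtaining a continuous $A(\tau)$. The matrix $B(\tau)=A(\tau)/\tau$ is the fixed point of the order-preserving map
$$F_\tau(B)=\mathbb E\Big[S\Big(\tau^2+\frac{\tau^2}{1+\tau}\operatorname{tr}[S(I+rB)^{-1}]\Big)^{-1/2}\Big].$$
For $\lambda\ge1$ we have $F_{\lambda\tau}\preceq F_\tau/\sqrt\lambda$. Iterating $F_{\lambda\tau}$ from $B(\tau)$ gives a nonincreasing sequence, and so $B(\lambda\tau)\preceq B(\tau)/\sqrt\lambda$. Thus the positive continuous function $\sum_{i>r}\lambda_i(B(\tau))$ decreases strictly from $\infty$ to $0$, and it equals $1$ exactly once.

Fix this $\tau=\tau_r$. Write $\lambda_i=\lambda_i(A)$ and $R=(I+rA/\tau)^{-1}$.

**Upper bound.** Let $P$ project onto the top $r$ eigenvectors of $A$, and put $Q=I-P$. The first $r$ terms of $\operatorname{tr}(AR)=\sum_i\lambda_i/(1+r\lambda_i/\tau)$ sum to at most $\tau$, and so do the remaining terms. By (12), $\mathbb Ew\le1+2\tau/(1+\tau)$. Hence
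$$\Big(\mathbb E\sqrt{1+\operatorname{tr}SQ}\Big)^2\le\mathbb E\frac{1+\operatorname{tr}SQ}w\cdot\mathbb Ew\le(1+\tau)\Big(1+\frac{2\tau}{1+\tau}\Big)=1+3\tau.$$
So $\Omega(Q)\le\phi(3\tau)\le3\phi(\tau)$. Claim (ii) and (4) give $\mathcal E_r\le6\phi(\tau)$.

**Lower bound.** Let $Q=JJ^\top$ have corank at most $s\le r$, where $J^\top J=I$. Set
$$Y=J(J^\top R^{-1}J)^{-1/2}J^\top,\qquad v=\sqrt{1+\tau}.$$
Then $YQ=Y$ and $Y^2\preceq Y$. Also $Y^2\preceq R$, because $R^{-1/2}Y^2R^{-1/2}$ is an orthogonal projection. Lemma B.1 therefore applies to $x=S^{1/2}Q$ and $y=S^{1/2}Y/v$ with weight $w$, and gives
$$\Omega(Q)\ge\frac{\operatorname{tr}(AY)}v-\frac{\operatorname{tr}(AY^2)}{2v^2}\ge\frac{2v-1}{2v^2}\operatorname{tr}(AY)\ge\frac{\operatorname{tr}(AY)}{1+v}.$$

Now $\operatorname{tr}(AY)$ is the sum of the increasing function $\lambda/\sqrt{1+r\lambda/\tau}$ over the eigenvalues of $J^\top AJ$. With $j=r-s+1$, interlacing gives
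$$\operatorname{tr}(AY)\ge\sum_{i>s}\frac{\lambda_i}{\sqrt{1+r\lambda_i/\tau}}\ge\frac{\sum_{i>s}\min\{\lambda_i,\tau/j\}}{\sqrt{1+r/j}}\ge\frac\tau{\sqrt{1+r/j}}.$$
For the last step, use the terms $i>r$ if $\lambda_{r+1}\le\tau/j$, and the $j$ terms $s<i\le r+1$ otherwise. Since $\tau/(1+v)=\phi(\tau)$, claim (i) and (4) give
$$\mathcal E_s\ge\frac{2a\,\phi(\tau)}{3\gamma\sqrt{1+r/j}}.$$
The square root equals $\sqrt{r+1}$ at $s=r$ and is at most $\sqrt3$ at $s=\lceil r/2\rceil$.

**Both sides regular.** Applying the two inequalities in (8) successively gives, for $\operatorname{rank}M\le r$,
$$\gamma_K\gamma_Q\,\mathcal L(M)\ge\phi\big(\|G^{1/2}(\Delta-M)\Sigma^{1/2}\|_F^2\big)\ge\phi(T_r).$$
This proves (11). Finally, $A\preceq\mathbb ES$ and the eigenvalue tail of $\mathbb ES$ is $T_r$, so $\tau_r\le T_r$. This supplies the term $\gamma'$ in (10). □

## E Heavy-Tailed Constructions

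In a two-token instance, Lemma 3.1 and (3) give
$$\tfrac13\phi(\zeta^2)\le\mathrm{KL}\le\min\{\zeta^2,2|\zeta|\},\qquad\zeta=k^\top(M-\Delta)h.\tag{15}$$

### E.1 The optimal exponent

*Proof of Proposition 6.1.* Let $k$ and $h$ each equal $e_2$ with probability $\epsilon$ and $e_1$ otherwise. Take
$$\Delta=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad M_0=\begin{pmatrix}t&1\\1&1/t\end{pmatrix},\qquad t=\epsilon^{2/3}.$$
The matrix $M_0$ has rank one, and (15) gives $\mathcal K(M_0)\le t^2+2\epsilon^2/t=3\epsilon^{4/3}$.

If $M$ is a rank-one weighted truncated SVD, then both $M$ and $M-\Delta$ are singular. Since
$$\det(M-\Delta)=\det M+M_{12}+M_{21}-1,$$
we have $M_{12}+M_{21}=1$. One off-diagonal entry of $M-\Delta$ therefore has modulus at least $1/2$. By (15),
$$\mathcal K(M)\ge\tfrac13\epsilon(1-\epsilon)\phi(1/4)\ge\epsilon/60.$$

Here $U,V,A_1,A_2$ are invertible, so $\widehat M_1$ is a weighted truncated SVD. The two sides of (7) then force $\Theta_1\asymp\mathcal E_1\asymp\epsilon^{4/3}$.

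Take $U=\Delta$ and $V=I$. Then $A_2$ is diagonal and $A_1=\Delta A_2\Delta$, so $D$ is a multiple of the identity and $t_0=2t_1$. Monotonicity of $t_1$ gives $\Theta_1\le\Theta_0\le2\Theta_1$. Since $\mathcal E_0=\mathcal K(0)\asymp\epsilon$ by (15), we obtain $\mathcal E_0\asymp\Theta_0^{3/4}$. □

### E.2 Proof of the hardness theorem

*Proof of Theorem 6.2.* We reduce from positive one-in-three satisfiability, which is NP-complete (Schaefer, 1978). The input is a $0/1$ matrix $B$ with $N$ columns and three ones per row. The question is whether $Bx=\mathbf 1$ has a solution $x\in\{0,1\}^N$. By adding unused variables, we may assume that $N$ is large and that $B$ has at most $N$ rows.

**Five linear tests.** Set
$$d=2N,\qquad r=N,\qquad\Delta=\operatorname{diag}(\tfrac13I_N,-\tfrac23I_N),\qquad J=\operatorname{diag}(1,\dots,N).$$
Split $E=M-\Delta$ into $N\times N$ blocks, and define $L_s,R_s$ by the table.

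| $s$ | $2N\,L_s$ | $2N\,R_s$ | Test $4N^2L_sER_s^\top$ |
|---|---|---|---|
| 1 | $(I,0)$ | $(0,I)$ | $E_{12}$ |
| 2 | $(0,I)$ | $(I,0)$ | $E_{21}$ |
| 3 | $(I,-I)$ | $(I,I)$ | $E_{11}+E_{12}-E_{21}-E_{22}$ |
| 4 | $(J,-I)$ | $(I,J)$ | $JE_{11}+JE_{12}J-E_{21}-E_{22}J$ |
| 5 | $(B,0)$ | $(\mathbf 1^\top,0)$ | $BE_{11}\mathbf 1$ |

Pad $L_s$ and $R_s$ with zero rows to size $d\times d$, and put $L_0=R_6=I_d$. All these matrices have operator norm at most one.

If $x$ is a solution, then $M=\operatorname{diag}(x,x-\mathbf 1)$ has rank $N$. Its error is $E=\operatorname{diag}(x-\frac13\mathbf 1,\,x-\frac13\mathbf 1)$. All five tests vanish, and $\|E\|_F^2\le N$.

Conversely, suppose $\operatorname{rank}M\le N$ and every test has Frobenius norm at most $\delta=1/(100N^3)$. We show that a solution exists. Tests 1–4 give
$$\|E_{11}-E_{22}\|_F\le3\delta,\qquad\|JE_{11}-E_{11}J\|_F\le(2+3N+N^2)\delta\le6N^2\delta.$$
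Let $Y$ be the diagonal part of $E_{11}$. The diagonal entries of $J$ are distinct integers, so $\|E_{11}-Y\|_F\le6N^2\delta$. With $x=Y\mathbf 1+\frac13\mathbf 1$, it follows that
$$\|M-\operatorname{diag}(x,x-\mathbf 1)\|_F\le\delta':=17N^2\delta<\tfrac12.$$

Since $\operatorname{rank}M\le N$, at least $N$ of the $2N$ numbers $x_i,\,x_i-1$ have modulus at most $\delta'$. Each index $i$ contributes at most one of them. Hence $\|x-\bar x\|_\infty\le\delta'$ for some $\bar x\in\{0,1\}^N$. Using $Bx-\mathbf 1=BY\mathbf 1$ and test 5,
$$\|B\bar x-\mathbf 1\|_\infty\le3\delta'+\delta+\sqrt{3N}\cdot6N^2\delta\le63N^3\delta<1.$$
By integrality, $B\bar x=\mathbf 1$.

**Independent keys and queries.** Write $p=m/m'$ with positive integers $m,m'$, and put $\epsilon=2^{-mN}$, so that $\epsilon^{1/p}$ is rational. Draw $s,t,\xi,\xi'$ independently, as follows.

* Each of $s,t\in\{0,\dots,5\}$ equals $i\ge1$ with probability $\epsilon^i$, and equals $0$ otherwise.
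* Each of $\xi,\xi'\in\{\pm1\}^d$ has uniform, four-wise independent coordinates. Such laws with polynomial support can be constructed in polynomial time (Alon et al., 1986).

Set
$$k=\epsilon^{-s/p}L_s^\top\xi,\qquad h=\epsilon^{(6-t)/p}R_{6-t}^\top\xi'.$$
These vectors are independent, and the instance has polynomial size.

Four-wise independence gives $\mathbb E\|C\xi\|^2=\|C\|_F^2$ and $\mathbb E\|C\xi\|^4\le3\|C\|_F^4$. By Hölder's inequality, $\mathbb E\|C\xi\|\ge\|C\|_F/\sqrt3$. Each of the six values of $s$ contributes at most $\|C\|_F^p$ to $\mathbb E\|Ck\|^p$. The value $s=0$ has probability at least $1/2$, so $\mathbb E\|Ck\|\ge\|C\|_F/(2\sqrt3)$. The moment inequality for $k$ follows from $12\sqrt3<21$. The same argument applies to $\epsilon^{-6/p}h$, and hence to $h$.

**The gap.** Put $j=6-s-t$. The pair $(s,t)$ has probability at most $\epsilon^{6-j}$, with equality when $j=0$. Its score error is
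$$\zeta=\epsilon^{j/p}\,\xi^\top L_sER_{6-t}^\top\xi'.$$
The pairs with $j=0$ correspond exactly to the five tests.

Suppose a solution exists, and use the update built from it above. Pairs with $j=0$ contribute nothing. By the quadratic bound in (15), a pair with $j\ge1$ contributes at most $N\epsilon^{6+j(2/p-1)}$. By the linear bound, a pair with $j\le-1$ contributes at most $2\sqrt N\,\epsilon^{6+|j|(1-1/p)}$. Summing over the 36 pairs gives
$$\mathcal E_N\le\nu:=72N\epsilon^{6+\mu}.$$

Suppose no solution exists. Then every $M$ of rank at most $N$ has an index $s\in\{1,\dots,5\}$ for which $Z=L_sER_s^\top$ satisfies $\|Z\|_F\ge\delta/(4N^2)$. The variable $(\xi^\top Z\xi')^2$ has mean $\|Z\|_F^2$ and second moment at most $9\|Z\|_F^4$. Lemma B.2 and (15) give
$$\mathcal E_N\ge\frac{\epsilon^6}9\,\phi\Big(\frac{\delta^2}{16N^4}\Big)\ge c\,\epsilon^6N^{-10}$$
for an absolute constant $c>0$.

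Because $(6+\mu)\vartheta>6$ and $\epsilon\le2^{-N}$, this exceeds $\nu^\vartheta$ for all large $N$. Also $\nu\le2^{-d}$ for all large $N$. This completes the reduction. □
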